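\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{An Exact Condition for Switching Gaits \\ at Any Instant with a Programmable CPG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A programmable Central Pattern Generator (CPG) should take a robot to a new gait whenever the command changes, without violating the limits of the robot.
This paper determines the gait libraries for which that is possible.
We consider smooth, possibly underactuated dynamics without impacts, open state and input limits that are convex in the input, and finitely many gaits with controllable linearizations.
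We prove that a locally Lipschitz generator with a forward-running phase and any finite number of internal states exists if and only if the gaits, suitably repeated, can be deformed into one another through feasible periodic motions with controllable linearizations.
If the robot has at least four states and the gaits do not meet, one phase variable is the only internal state needed.
For analytic dynamics with at least four states, we also prove that global convergence passes from gait to gait: once one gait is globally stabilized with a single phase variable, another can be so stabilized exactly when it can be deformed into the first.
We evaluate the condition for fully actuated robots that can hold every free posture and for a torque-limited pendulum.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that perform rhythmic tasks commonly store a library of periodic motions, or gaits, computed offline.
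A planner selects one gait, and an online layer brings the robot to it.
The planner may select another gait at any moment, even in the middle of a transition.
A programmable Central Pattern Generator (CPG) meets this demand with one differential equation per gait, each having its gait as a stable limit cycle.

Pasandi, Sadeghian, Keshmiri and Pucci \cite{pasandi} built such a generator around a single phase variable and called it an integrated CPG.
It keeps the joint positions and velocities in a box and converges globally, so it needs no switching logic.
These guarantees are kinematic.
They do not cover torque limits, underactuation or balance.
In the walking study of \cite{pasandi}, the zero moment point (ZMP) is kept in the support polygon by changing the commanded step in small increments.
Three questions therefore remain:
\begin{enumerate*}[label=(\roman*)]
\item which libraries can be switched at any instant once the dynamics and dynamic limits of the robot are included,
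\item whether a single phase is still enough, and
\item when global convergence survives.
\end{enumerate*}

This paper studies these questions for smooth nonlinear dynamics, open limits that are convex in the input, and gaits with controllable linearizations.
The limits on the state may have any shape.
We call two gaits \emph{connected} if, after repeating each of them, one can be deformed into the other through feasible periodic motions with controllable linearizations.
The contribution has three parts.

First, a finite library can be switched at any instant by a locally Lipschitz generator with a forward-running phase if and only if its gaits are connected.
The necessity holds for any finite number of internal states.
Thus a path of gradual gait changes, which is a precaution in \cite{pasandi}, must exist whenever any such generator works.
It is not sufficient that each gait can be reached from the others.

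Second, if the robot has at least four states and the gaits are pairwise disjoint, every such library is handled by a smooth generator whose only internal state is one phase.
For these robots, oscillator networks and additional memory do not enlarge the set of libraries that can be switched.

Third, suppose that the robot has at least four states and analytic dynamics, and that one gait is globally stabilized with a single phase.
Then the gaits that can be globally stabilized with a single phase are exactly those connected to it.

These are existence results.
One turn of the phase may span many periods of a gait, and we bound neither this number nor the transition time.

Section \ref{sec:related} reviews related work.
Sections \ref{sec:notation} and \ref{sec:background} give the notation and the setting.
Sections \ref{sec:switch}, \ref{sec:integrated} and \ref{sec:global} state the three results.
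Section \ref{sec:applications} applies them, and Section \ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Related Work}
\label{sec:related}

We compare methods for changing gaits by five features.
\begin{itemize}
\item \textbf{nonlinear dynamics (ND)}: the guarantee applies to the robot dynamics, which may be underactuated.
\item \textbf{coupled limits (CL)}: limits involving both state and input are respected.
\item \textbf{any-time switching (ATS)}: no supervisor has to select waiting times or intermediate controllers.
\item \textbf{single phase (SP)}: the feedback uses only the robot state and one phase, with no online optimizer.
\item \textbf{exact condition (EC)}: the condition on the library is necessary as well as sufficient.
\end{itemize}

The existing methods fall into three groups (Table \ref{tab:compare}).
\begin{enumerate}
\item \textbf{composition methods} pass the robot from one local controller to the next \cite{burridge,tedrake}.
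Veer \emph{et al.} \cite{veer} prove boundedness under arbitrary switching within a family of walking gaits, and use a transition graph and dwell times to respect torque and contact limits.
\item \textbf{governors and predictive controllers} move an artificial reference toward the desired one \cite{nicotra,limon}.
For nonlinear systems and periodic targets, K\"ohler \emph{et al.} \cite{kohler} prove convergence when the feasible periodic outputs form a convex set.
For constrained linear systems, Blanchini and Miani \cite{blanchini} show that a domain of attraction of the origin also serves for tracking admissible constant references.
\item \textbf{programmable oscillators} encode a given periodic signal as a limit cycle \cite{ajallooeian,pasandi}.
\end{enumerate}

\begin{table}[!t]
\centering
\caption{Methods for changing gaits. In the last row, SP requires the assumptions of Theorem \ref{thm:phase} or Theorem \ref{thm:global}.}
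\label{tab:compare}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Method & ND & CL & ATS & SP & EC\\\hline
Composition & \checkmark & \checkmark & & & \\\hline
Governors, predictive control & \checkmark & \checkmark & \checkmark & & \\\hline
Integrated CPG \cite{pasandi} & & & \checkmark & \checkmark & \\\hline
This paper & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\\hline
\end{tabular}
\end{table}

Connected families of gaits have been used to compute gaits by continuation \cite{rosa,raff}.
Homotopy through regular trajectories of a control system was studied in \cite{colonius}.
Topological obstructions to stabilizing a single target appear in \cite{polekhin,kvalheim,belabbas}.
To our knowledge, the deformation class of a gait has not previously been shown to decide which gaits can share a domain of attraction.

Several tools below are borrowed.
Moving slowly along a family of references is the idea of reference governors \cite{nicotra} and of quasi-static deformation \cite{corontrelat}, so the new content of Theorem \ref{thm:switch} is its necessity.
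The local controller uses a weighted Gramian as in \cite{cheng}.
The use of general position, in dimension at least four, to turn a curve of open-loop motions into a feedback comes from Coron's work on local stabilization of an equilibrium \cite{coron}.

\section{Notations and Definitions}
\label{sec:notation}

\begin{itemize}[leftmargin=*]
\item $\Sone=\R/\mathbb{Z}$. Functions on $\Sone$ are identified with $1$-periodic functions.
\item A dot denotes the derivative in time. A prime denotes the derivative in the phase $\varphi$.
\item Smooth means $\mathcal{C}^\infty$, and analytic means real analytic.
\item $\mathcal{B}(p,\eta)$ is the open ball with center $p$ and radius $\eta$.
\item $\Phi(t,s)$ is the transition matrix of the linearization under discussion.
\item A linear system is \emph{controllable on an interval} if it can be steered between any two states over that interval.
\item $\tanh$ acts componentwise on vectors.
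\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Robot, Limits and Gaits}

The robot and its limits are described by
\begin{equation}
\label{eq:robot}
\dot x=F(x,u),\qquad (x,u)\in\cQ\subset\R^d\times\R^m .
\end{equation}
Throughout the paper we assume that
\begin{enumerate}[label=A0.\arabic*),leftmargin=*]
\item $\cQ$ is open and $F$ is smooth on $\cQ$;
\item every section $\cQ_x=\{u:(x,u)\in\cQ\}$ is convex.
\end{enumerate}
We write $X=\{x:\cQ_x\neq\emptyset\}$.
A solution of \eqref{eq:robot} on a compact interval, with measurable input, is \emph{admissible} if $(x,u)$ stays in a compact subset of $\cQ$.

A \emph{cycle} $c=(T,x,u)$ is an admissible motion of period $T>0$, parameterized by $\Sone$ so that $x'=TF(x,u)$.
Its $N$-fold \emph{repetition} is $c^N=(NT,x(N\cdot),u(N\cdot))$.
The cycle is \emph{regular} if its linearization
\begin{equation}
\label{eq:lin}
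A=T\,\partial_xF(x,u),\qquad B=T\,\partial_uF(x,u)
\end{equation}
is controllable on some interval.
By the Cayley--Hamilton theorem applied to the monodromy matrix, it is then controllable on every interval of $d$ periods.
A \emph{gait} is a smooth regular cycle.
It may intersect itself, and it may be a constant posture.
A \emph{library} is a finite list of gaits $c_i=(T_i,x_i,u_i)$, $i=1,\dots,L$.

A \emph{deformation} is a family $(T_s,x_s,u_s)$, $s\in[0,1]$, of regular cycles with values in one compact subset of $\cQ$, such that $s\mapsto(T_s,x_s(0),u_s)$ is continuous into $\R\times\R^d\times L^1$.
Two regular cycles are \emph{connected} if a repetition of one is joined to a repetition of the other by a deformation.
Deformations can themselves be repeated, so this is an equivalence relation.
Shifting the time origin is a deformation.

\subsection{Generators}

A \emph{generator} for a library consists of a finite-dimensional manifold $Z$, an open set $D\subset X\times Z$, and one locally Lipschitz \emph{mode}
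\begin{equation}
u=\kappa_i(x,z),\qquad \dot z=g_i(x,z)
\end{equation}
for each gait, with the following properties.
\begin{enumerate}[label=G\arabic*),leftmargin=*]
\item $\kappa_i(x,z)\in\cQ_x$ on $D$, and every solution of mode $i$ that starts in $D$ exists and stays in $D$ for all $t\ge0$.
\item Mode $i$ has an asymptotically orbitally stable periodic orbit $O_i\subset D$ that attracts all of $D$. Along $O_i$ the robot performs the gait $c_i$.
\item There is a continuous map $\varphi:D\to\Sone$, the phase, with positive winding number along every $O_i$.
\end{enumerate}
The set $D$ is the same for all modes.
Hence the mode may be changed at any instant without violating the limits, and the robot converges to the gait selected last.
Property G3 says that the rhythm runs in the same direction in all modes.
The phase may be a state or a function of the states.
Controllers that regulate postures to equilibria are included by appending a free-running phase.

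An \emph{integrated CPG} is a generator with $Z=\Sone$ and smooth modes
\begin{equation}
\label{eq:cpg}
u=\kappa_i(x,\varphi),\qquad \dot\varphi=1/w_i(x,\varphi)>0,
\end{equation}
such that $O_i=\{(x_i(N_i\varphi),\varphi)\}$ and $w_i=N_iT_i$ on $O_i$, for some positive integers $N_i$.
It is \emph{global} if $D=X\times\Sone$.
With $\varphi$ as the independent variable, a mode \eqref{eq:cpg} is a periodic feedback for
\begin{equation}
\label{eq:phasetime}
x'=f(x,\nu):=wF(x,u),\quad \nu=(w,u)\in(0,\infty)\times\cQ_x .
\end{equation}
The admissible values of $\nu$ again form a convex set.

\subsection{Three Standard Facts}

\begin{enumerate}[label=F\arabic*),leftmargin=*]
\item \emph{Averaging of inputs.}
Consider a compact, $L^1$-continuous family of motions with values in one compact subset of $\cQ$.
Average the inputs over nearby times and parameters, by a mollifier or by a fine partition of unity in the parameter.
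The inputs change little in $L^1$, so the states change little by Gronwall's inequality.
Each input value entering the average is admissible, with a uniform margin, at all nearby states.
By A0.2 the new motions are admissible with a uniform margin.
\item \emph{General position.}
Let $g(y,P)\in\R^d$ be smooth, where $y$ ranges over a manifold of dimension less than $d$, and let $\partial_Pg$ be onto everywhere.
Then $g(\cdot,P)$ has no zero for almost every $P$.
Indeed, $g^{-1}(0)$ is a manifold of smaller dimension than the parameter space.
\item \emph{Converse Lyapunov theorem} \cite{wilson}.
A compact asymptotically stable invariant set of a smooth vector field has a smooth proper Lyapunov function on its basin.
This function vanishes on the set, and elsewhere it is positive with negative derivative.
\end{enumerate}
We also use that an asymptotically stable compact set attracts compact subsets of its basin uniformly.

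\section{Switching at Any Instant}
\label{sec:switch}

The first theorem replaces a search over all generators by a property of the periodic motions of the robot.

\begin{thm}
\label{thm:switch}
Under A0.1 and A0.2, the following statements about a library are equivalent:
\begin{enumerate}
\item the library has a generator;
\item its gaits are mutually connected;
\item it has a smooth generator with $Z=\Sone\times\R$ and exponentially stable limit cycles.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:switch}.
The necessity comes from interrupted transitions.
Start on one gait, command a second one, and cancel the command after a time $s$.
The robot returns to the first gait, and its motion can be closed into a cycle.
As $s$ grows, these cycles deform the first gait into a round trip through both gaits.
The second gait deforms into the same round trip.

\begin{rmk}
Property G3 cannot be omitted.
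A point mass in an annulus can hold its radius while its angular velocity is driven to $+1$ or to $-1$.
These two modes satisfy G1 and G2, but their gaits wind in opposite directions and are not connected.
\end{rmk}

\section{Integrated Central Pattern Generator}
\label{sec:integrated}

The generator in statement 3 of Theorem \ref{thm:switch} has a second internal state, which records the progress along the deformation.
The next theorem removes it.

\begin{thm}
\label{thm:phase}
In addition to A0.1 and A0.2, assume that
\begin{enumerate}[label=A2.\arabic*),leftmargin=*]
\item $d\ge4$, and
\item the curves $x_i(\Sone)$ of the library are pairwise disjoint.
\end{enumerate}
Then the library has a generator if and only if it has an integrated CPG.
The limit cycles of this CPG can be made exponentially stable.
\end{thm}

The proof is in Appendix \ref{app:phase}.
Assumption A2.1 holds for mechanical systems with at least two degrees of freedom.
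It allows the deformation to be perturbed so that different cycles never occupy the same state at the same phase.
The progress along the deformation can then be read from the state of the robot.

\section{Global Convergence}
\label{sec:global}

The domains constructed for Theorems \ref{thm:switch} and \ref{thm:phase} are neighborhoods of a deformation.
The next theorem gives convergence from every state in $X$ and every initial phase, as in \cite{pasandi}.

\begin{thm}
\label{thm:global}
In addition to A0.1 and A0.2, assume that
\begin{enumerate}[label=A3.\arabic*),leftmargin=*]
\item $d\ge4$,
\item $F$ is analytic, and
\item some gait $c_0$ has a global integrated CPG.
\end{enumerate}
Then the following hold:
\begin{enumerate}
\item a gait $c$ has a global integrated CPG if and only if it is connected to $c_0$, and its limit cycle can then be made locally exponentially stable;
\item a library that contains $c_0$ and has any generator has a global integrated CPG.
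\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:global}.
The gaits need not be disjoint.
One cannot simply bring every state to $c_0$ and then move to $c$, because a robot that is already on $c$ must stay there.
We apply the controller of $c_0$ outside a thin tube around $c$.
This contracts any compact set toward a curve that joins the two gaits.
The deformation and general position are then used to draw this curve into $c$.

\begin{rmk}
Assumption A3.3 holds if $c_0$ is a posture with controllable linearization and a smooth static feedback stabilizes it on all of $X$ within the limits.
If the feedback has a smaller basin, one may restrict $\cQ$ to that basin.
Connectedness is then understood within the restricted limits.
\end{rmk}

\section{Applications}
\label{sec:applications}

\subsection{Fully Actuated Robots}

Consider a robot with $n$ joints,
\begin{equation}
\label{eq:arm}
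M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,
\end{equation}
where the coefficients are smooth, $M$ is positive definite and $C$ is linear in $\dot q$.

\begin{thm}
\label{thm:arm}
Suppose that the limits of \eqref{eq:arm} have the following form:
\begin{enumerate}[label=A4.\arabic*),leftmargin=*]
\item $q$ is confined to an open set $\Omega\subset\R^n$;
\item $\dot q$, $\ddot q$, $u$ and a smooth vector $M_c(q)\ddot q+C_c(q,\dot q)\dot q+g_c(q)$, with $C_c$ linear in $\dot q$, are each confined to an open convex set;
\item rest is admissible at every $q\in\Omega$.
\end{enumerate}
Then every cycle is regular.
Two gaits are connected if and only if some repetitions of their loops $q(\cdot)$ are freely homotopic in $\Omega$.
\end{thm}

The proof is in Appendix \ref{app:arm}.
The last vector in A4.2 can be the wrench at a fixed support, which covers friction and ZMP limits.
If $\Omega$ is simply connected, every library can therefore be switched at any instant under all these limits together.

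For a global example, take an arm with $n\ge2$ revolute joints, $\Omega=\R^n$, and only a torque limit, satisfying A4.2 and A4.3.
Its coefficients are analytic and periodic in $q$.
For small $\epsilon>0$, the feedback $u=g(q)-\epsilon\tanh q-\epsilon\tanh\dot q$ respects the limit.
It globally stabilizes the origin, by LaSalle's principle applied to $\frac12\dot q^\top M\dot q+\epsilon\sum_j\log\cosh q_j$.
By Theorems \ref{thm:global} and \ref{thm:arm}, every smooth periodic motion whose torque lies in the open limit set has a global integrated CPG within that same limit.

\subsection{Torque-Limited Pendulum}

Consider $\ddot q=-\sin q+u$ with $q\in\R$ and $|u|<\bar u$.
Let the library consist of the postures $q=0$ and $q=\pi$.
For every $\bar u>0$, each can be reached from the other by swinging.
Nevertheless, this library has a generator if and only if $\bar u>1$.

For $\bar u>1$, Theorems \ref{thm:switch} and \ref{thm:arm} apply.
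For $\bar u\le1$, no cycle has $\min q=\pi/2$.
At such a minimum we would have $\dot q=0$, with $\ddot q<0$ almost everywhere nearby.
Since $\min q$ is continuous along a deformation, the postures are not connected.
The barrier at the horizontal position is of the kind used in \cite{polekhin}.
Here it excludes every common domain, however small.

\subsection{Natural Oscillations of Underactuated Robots}

Consider an analytic conservative mechanism with at least two degrees of freedom, any number of actuators, and $\|u\|<\bar u$.
Let $X$ be an open energy well around an equilibrium with controllable linearization.
Assume that a smooth damping feedback within the limit asymptotically stabilizes this equilibrium on all of $X$.
Suppose that a continuous branch of regular unforced oscillations in $X$ starts at the equilibrium with a finite positive period.
This branch is a deformation with $u=0$.
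By Theorem \ref{thm:global}, each oscillation on it can be made to attract the whole well, using one phase variable and no more torque than the limit imposed on the damping.

\section{Conclusion}
\label{sec:conclusion}

For smooth dynamics with open limits that are convex in the input, we showed that a library has a generator exactly when its gaits are connected.
With at least four states and disjoint gaits, one phase variable suffices.
With at least four states and analytic dynamics, a global integrated CPG for one gait yields one for every connected gait and for no other.
We have not determined whether the dimension, disjointness and analyticity assumptions can be removed.
Impacts, partial state measurement and bounds on the transition time are not covered.

\appendices

\section{Proof of Theorem \ref{thm:switch}}
\label{app:switch}

Statement 3 implies statement 1.
We prove that 1 implies 2 and that 2 implies 3.

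\subsection{The gaits of a generator are connected}

It suffices to treat modes 1 and 2.
Let $\psi^i_t$ be the flow of mode $i$, and let $o_i(t)$ be a solution on $O_i$, with least period $P_i$.
The robot motion over one turn of $O_i$ is connected to $c_i$, because the two are either constant or have a common repetition up to a time shift.
In this subsection we denote that motion by $c_i$ and parameterize it by time.
Products of motions denote concatenation.

\emph{Landing on a gait.}
The linearization along $c_i$ is controllable on $[t,t+dP_i]$.
Add the correction $B(s)^\top\Phi(t+dP_i,s)^\top\zeta$, $\zeta\in\R^d$, to the input and apply the implicit function theorem to the final state.
For every $y$ near $x_i(t)$, this gives an admissible motion of duration $dP_i$ from $y$ to $x_i(t)$.
This \emph{landing} depends continuously on $y$ and on $t$ modulo $P_i$.
It is the gait itself when $y=x_i(t)$.

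\emph{Returning to a gait.}
Let $K\subset D$ be a compact set that contains neighborhoods of $O_1$ and $O_2$ and the forward orbits $\psi^2_t(o_1(0))$ and $\psi^1_t(o_2(0))$.
Extend the map $o_i(t)\mapsto t$ to a continuous map $r_i$ from a neighborhood of $O_i$ to $\R/P_i\mathbb{Z}$.
For a large multiple $\tau_i$ of $P_i$, the set $\psi^i_{\tau_i}(K)$ is as close to $O_i$ as we wish.
Put
\begin{equation}
\theta_i=r_i\circ\psi^i_{\tau_i}:K\to\R/P_i\mathbb{Z}.
\end{equation}
For $o\in K$, let $R_i(o)$ be the robot motion obtained by running mode $i$ from $o$ for time $\tau_i$ and then landing at $x_i(\theta_i(o))$.
It depends continuously on $o$.
If $o=o_i(t)$, then $\theta_i(o)=t$ and $R_i(o)$ consists of whole turns of $c_i$.

On $K$, the map $\varphi\circ\psi^1_{\tau_1}$ is homotopic to $\varphi$ and uniformly close to $\varphi\circ o_1\circ\theta_1$.
Hence the winding number of $\varphi$ along $O_2$ equals its winding number along $O_1$ times the degree of $\theta_1$ along $O_2$.
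By G3 this degree is positive.
The same holds with the indices exchanged.

\emph{The round trip.}
Let $\alpha$ be $R_2(o_1(0))$ followed by $c_2$ until its time parameter first lies in $P_2\mathbb{Z}$.
Define $\beta$ from $R_1(o_2(0))$ in the same way.
We show that, for all large $k$, the cycle
\begin{equation}
\omega_k=\alpha\,c_2^k\,\beta\,c_1^k
\end{equation}
is connected to $c_1$.

The state along $\alpha\,c_2^k$ is the $x$-component of a continuous path $o(s)\in K$, $0\le s\le S$, from $o_1(0)$ to $o_2(0)$.
This path first follows mode 2.
During the landing, $x$ stays close to the gait, and we move $z$ continuously to its value on $O_2$ while keeping $(x,z)$ close to $O_2$.
This $z$-path need not solve any equation.
Afterwards the path follows $O_2$.

Let $\theta(s)$ be the continuous real lift of $\theta_1(o(s))$ with $\theta(0)=0$.
It increases by a fixed positive amount over each turn of $O_2$.
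Therefore $\theta(s)\le\theta(S)+b$ on $[0,S]$, with $b$ independent of $k$.
Put $\Theta=(\lceil\theta(S)/P_1\rceil+k)P_1$ and
\begin{equation}
\omega_{k,s}=(\alpha\,c_2^k)|_{[0,s]}\;R_1(o(s))\;c_1|_{[\theta(s),\Theta]}.
\end{equation}
If $kP_1\ge b+dP_1$, the last piece contains $d$ periods of $c_1$.
So every $\omega_{k,s}$ is a regular cycle.
The pieces and their durations vary continuously with $s$, and their values lie in one compact subset of $\cQ$.
Thus $\omega_{k,s}$ is a deformation.
It starts at a repetition of $c_1$ and ends at $\omega_k$.

By symmetry, $\beta\,c_1^k\,\alpha\,c_2^k$ is connected to $c_2$ for all large $k$.
This cycle is a time shift of $\omega_k$.
Hence $c_1$ and $c_2$ are connected.

\subsection{Connected gaits lie in a smooth family}

The parameter $\xi$ in the next lemma is needed only in Appendix \ref{app:phase}.

\begin{lem}
\label{lem:family}
Let $c_1,\dots,c_L$ be mutually connected gaits.
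There are regular cycles $(T_\lambda,x_{\lambda,\xi},u_{\lambda,\xi})$, smooth in $(\lambda,\xi,\varphi)$ for $\lambda\in[-1,L+2]$ and $\xi$ near $0\in\R^\ell$, with two properties.
The cycle at $(\lambda,\xi)=(i,0)$ is a repetition of $c_i$, and $\partial_\xi x_{\lambda,\xi}(\varphi)$ is everywhere onto $\R^d$.
\end{lem}

\begin{IEEEproof}
Repeat the given deformations so that their ends match, and concatenate them.
This gives a deformation $(T_\lambda,x_\lambda,u_\lambda)$ that equals a fixed repetition of $c_i$ for $\lambda$ near $i$ and is constant outside $[1,L]$.
After a further $d$-fold repetition, each linearization is controllable on every interval $[\varphi,\varphi+1]$.
By density and compactness, there are smooth periodic inputs $b_1,\dots,b_\ell$ whose linear combinations suffice for this controllability, for all $\lambda$ and $\varphi$.

Mollify $T_\lambda$, $y_\lambda=x_\lambda(0)$ and $u_\lambda(\varphi)$, using a cutoff in $\lambda$ to leave them unchanged near $1,\dots,L$.
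By F1 the resulting motions are admissible with a uniform margin, but they need not close.
Let $\mathcal{E}(\lambda,y,\zeta)=x(1)-y$, where $x$ starts at $y$ and has input $u_\lambda+\sum_j\zeta_jb_j$.
As the mollification becomes finer, $\mathcal{E}(\lambda,y_\lambda,0)$ tends to zero uniformly.
The matrix $J_\lambda=\partial_\zeta\mathcal{E}(\lambda,y_\lambda,0)$ stays uniformly onto, and the second derivatives in $\zeta$ stay bounded.
Hence $\mathcal{E}(\lambda,y_\lambda,\zeta)=0$ has a unique small solution $\zeta(\lambda)$ in the range of $J_\lambda^\top$.
It is smooth and vanishes near $1,\dots,L$.
This gives the cycles with $\xi=0$.

Near $(y_\lambda,\zeta(\lambda))$, the zeros of $\mathcal{E}(\lambda,\cdot,\cdot)$ form an $\ell$-dimensional manifold that depends smoothly on $\lambda$.
Since $\lambda$ ranges over an interval, these manifolds have a common smooth parameter $\xi$.
Their tangent vectors are the periodic solutions of the linearization with inputs in the span of the $b_j$.
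Any $v\in\R^d$ is the value at $\varphi$ of such a solution, because $v$ can be steered to $v$ over $[\varphi,\varphi+1]$.
Thus $\partial_\xi x_{\lambda,\xi}(\varphi)$ is onto at $\xi=0$, and by compactness for small $\xi$.
\end{IEEEproof}

\subsection{A generator with two internal states}
\label{app:governor}

Let $(T_\lambda,x_\lambda,u_\lambda)$, $\lambda\in[-1,L+2]$, be a smooth family of regular cycles, with linearizations \eqref{eq:lin}.
Fix $\sigma>2+2\sup\|A\|$ and define
\begin{equation}
W_\lambda(\varphi)=\int_\varphi^\infty e^{-\sigma(s-\varphi)}\Phi(\varphi,s)B(s)B(s)^\top\Phi(\varphi,s)^\top ds .
\end{equation}
This matrix is smooth in $(\lambda,\varphi)$, periodic and positive definite.
It satisfies $W'=AW+WA^\top+\sigma W-BB^\top$.
Put
\begin{equation}
\label{eq:local}
\begin{aligned}
k_\lambda(x,\varphi)&=u_\lambda-\tfrac12B^\top W_\lambda^{-1}(x-x_\lambda),\\
V(x,\varphi,\lambda)&=(x-x_\lambda)^\top W_\lambda^{-1}(x-x_\lambda).
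\end{aligned}
\end{equation}
For fixed $\lambda$, the feedback $\nu=(T_\lambda,k_\lambda)$ gives $V'=-\sigma V+O(V^{3/2})$.
Hence there is $\rho>0$ such that this feedback is admissible on $\{V\le\rho\}$ and satisfies there
\begin{equation}
\label{eq:decay}
V'\le-V .
\end{equation}

For a target $\mu\in[1,L]$, consider the \emph{governor}
\begin{equation}
\label{eq:governor}
u=k_\lambda(x,\varphi),\quad \dot\varphi=1/T_\lambda,\quad \dot\lambda=\epsilon(\mu-\lambda)/T_\lambda
\end{equation}
on $D=\{V<\rho,\ 0<\lambda<L+1\}$.
Since $|\partial_\lambda V|\le C\sqrt V$ for a constant $C$,
\begin{equation}
V'\le-V+C\epsilon|\mu-\lambda|\sqrt V,\qquad \lambda'=\epsilon(\mu-\lambda).
\end{equation}
For small $\epsilon$, the set $D$ is forward invariant for every $\mu$.
Moreover, $(\sqrt V,\lambda-\mu)$ tends to zero exponentially, uniformly in $\mu$ and in the initial state.
With the family of Lemma \ref{lem:family} at $\xi=0$, the choices $\mu=1,\dots,L$ prove statement 3.

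\section{Proof of Theorem \ref{thm:phase}}
\label{app:phase}

An integrated CPG is a generator.
Conversely, if the library has a generator, Theorem \ref{thm:switch} shows that Lemma \ref{lem:family} applies.

\subsection{The family can be embedded at every phase}

In Lemma \ref{lem:family}, substitute
\begin{equation}
\xi(\lambda)=\beta(\lambda)(\xi^0+\lambda\xi^1),\qquad \beta(\lambda)=\prod_{i=1}^L(\lambda-i),
\end{equation}
where $P=(\xi^0,\xi^1)$ is small.
Write $(T_\lambda,x_\lambda,u_\lambda)$ for the resulting cycles.
The cycles at $\lambda=1,\dots,L$ are unchanged.

Suppose that $\lambda\ne\tilde\lambda$ and $\beta(\lambda)\ne0$.
A variation of $P$ can change $\xi(\lambda)$ arbitrarily while fixing $\xi(\tilde\lambda)$.
Hence the derivative of $x_\lambda(\varphi)-x_{\tilde\lambda}(\varphi)$ in $P$ is onto.
The variables $(\lambda,\tilde\lambda,\varphi)$ have dimension $3<d$.
By F2 this difference never vanishes, for almost every $P$.
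If $\beta$ vanishes at both $\lambda$ and $\tilde\lambda$, the difference is nonzero by A2.2.

At any $\lambda$, a variation of $P$ can also change $d\xi/d\lambda$ arbitrarily while fixing $\xi(\lambda)$.
At the zeros of $\beta$, this holds because they are simple.
By F2 again, $\partial_\lambda x_\lambda(\varphi)$ never vanishes for almost every $P$.
We fix a small $P$ for which $\lambda\mapsto x_\lambda(\varphi)$ is an embedding for every $\varphi$.

\subsection{The robot state determines the parameter}

Define $k_\lambda$ and $V$ by \eqref{eq:local} for this family.
For an interval $I$, let $\Sigma_I=\{(x_\lambda(\varphi),\varphi):\lambda\in I,\ \varphi\in\Sone\}$.
At a point of $\Sigma_{[0,L+1]}$, the function $V(x,\varphi,\cdot)$ has exactly one zero, and its second derivative there is positive.
So, near $\Sigma_{[0,L+1]}$, it has a unique minimizer $\Lambda(x,\varphi)$, which is smooth.
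Put
\begin{equation}
e(x,\varphi)=W_\Lambda^{-1/2}(x-x_\Lambda),\qquad \bar\nu(x,\varphi)=(T_\Lambda,k_\Lambda).
\end{equation}
Under the feedback $\bar\nu$, every $x_\lambda$ with $\lambda\in[0,L+1]$ is a solution.
Since $\partial_\lambda V=0$ at the minimizer, \eqref{eq:decay} gives
\begin{equation}
\label{eq:normal}
(\|e\|^2)'\le-\|e\|^2 .
\end{equation}

Feedback does not affect controllability.
Hence the closed-loop linearization along $x_\lambda$ is controllable on $[0,1]$ through an input added to $\nu$.
Choose an input $v_\lambda(\varphi)$ that steers it from $0$ to $\tau_\lambda=\partial_\lambda x_\lambda(0)$.
We use the Gramian formula with a weight that is positive on $(0,1)$ and flat at both ends, so that $v_\lambda$ is periodic and smooth in $(\lambda,\varphi)$.
For a smooth real function $G$ with $\|G\|_{\mathcal{C}^1}\le\epsilon$, consider
\begin{equation}
\label{eq:drift}
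\nu=\bar\nu(x,\varphi)+G(\Lambda)\,v_\Lambda(\varphi).
\end{equation}
This feedback is admissible near $\Sigma_{[0,L+1]}$ for small $\epsilon$.

\subsection{The return map moves the parameter}

Let $x$ solve the closed loop \eqref{eq:drift} on $[0,1]$.
Write $(\lambda,r)$ and $(\lambda^+,r^+)$ for the values of $(\Lambda,\|e\|)$ at $\varphi=0$ and $\varphi=1$.
Assume that $\lambda\in[0,L+1]$ and that $r$ is small, and put $g=G(\lambda)$.
The constants below do not depend on $G$ or $\epsilon$.

Let $\hat x$ be the solution under $\bar\nu$ with the same initial state, and let $\delta=x-\hat x$.
Then $\hat x-x_\lambda=O(r)$, and $G(\Lambda)-g=O(\epsilon(r+\|\delta\|))$ along $x$.
Gronwall's inequality gives $\delta=O(|g|+\epsilon r)=O(\epsilon)$.
Thus $\delta$ solves the closed-loop linearization along $x_\lambda$ with input $gv_\lambda$, up to an error $O(\epsilon(r+|g|))$.
Consequently,
\begin{equation}
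\delta(1)=g\tau_\lambda+O(\epsilon(r+|g|)).
\end{equation}
At $x_\lambda(0)$, we have $\partial_x\Lambda\,\tau_\lambda=1$ and $\partial_xe\,\tau_\lambda=0$.
By \eqref{eq:normal}, $\|e(\hat x(1),1)\|\le\exp(-1/2)\,r$.
For small $\epsilon$ and a constant $C$, it follows that
\begin{equation}
\label{eq:return}
\begin{aligned}
|\lambda^+-\lambda-g|&\le C(r+\epsilon|g|),\\
r^+&\le\tfrac23r+C\epsilon|g| .
\end{aligned}
\end{equation}

Suppose that $G$ vanishes exactly on a closed interval $I\subset(0,L+1)$, possibly a point, and is positive to its left and negative to its right.
Since $G$ is $\epsilon$-Lipschitz, $\dist(\lambda+g,I)=\dist(\lambda,I)-|g|$.
Put $Y=\dist(\lambda,I)+(3C+3)r$.
For small $\epsilon$, \eqref{eq:return} gives
\begin{equation}
\label{eq:Y}
Y^+\le Y-\tfrac12|G(\lambda)|-r .
\end{equation}

\subsection{All modes share one domain}

Choose such a function $G_0$ with $I=[\frac12,L+\frac12]$ and $\|G_0\|_{\mathcal{C}^1}\le\epsilon/2$.
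By \eqref{eq:Y}, the invariant set $\Sigma_I$ is asymptotically stable for $G=G_0$.
Let $D$ be an open sublevel set of a Lyapunov function given by F3, small enough that \eqref{eq:return} applies to its slice at $\varphi=0$.
The vector field points strictly inward on the compact boundary of $D$.

Define mode $i$ by \eqref{eq:drift} with $G_i(\lambda)=G_0(\lambda)+\tilde\epsilon\,(i-\lambda)$.
For small $\tilde\epsilon>0$, we have $\|G_i\|_{\mathcal{C}^1}\le\epsilon$ and every mode still points inward.
So $D$ is forward invariant for all modes.
The function $G_i$ has the sign of $i-\lambda$, and $|G_i(\lambda)|\ge\tilde\epsilon|\lambda-i|$.
Hence \eqref{eq:Y}, now with $I=\{i\}$, shows that $Y$ decays geometrically.
The cycle at $\lambda=i$ is therefore exponentially stable and attracts $D$ under mode $i$.

\section{Proof of Theorem \ref{thm:global}}
\label{app:global}

Global integrated CPGs for several gaits together form a generator with $D=X\times\Sone$.
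Thus Theorem \ref{thm:switch} gives the necessity in statement 1, and it reduces statement 2 to the sufficiency.
Let $c$ be connected to $c_0$.

In this appendix, $t$ denotes the phase lifted to $\R$, and motions solve \eqref{eq:phasetime}.
Let $\nu_0(x,t)$ be the global feedback for $c_0$, with flow $\Psi_{t,s}$.
Replacing $(w,u)(x,t)$ by $(Nw,u)(x,Nt)$ repeats its cycle $N$ times.
After suitable repetitions, Lemma \ref{lem:family} therefore gives a smooth family $x_\lambda$ in which $x_0$ is the limit cycle of $\nu_0$ and $x_1$ is a repetition of $c$.
Here we have shifted $\lambda$ by one, so the governor \eqref{eq:governor} has targets $\mu\in[0,1]$.
Put $\nu_1(t)=(T_1,u_1(t))$ and
\begin{equation}
p=x_1(0),\qquad E=\{x:V(x,0,1)<\rho/2\}.
\end{equation}

Call a smooth admissible feedback on a $t$-interval \emph{compatible} if it equals $\nu_0$ outside a compact subset of $X$ and equals $\nu_1(t)$ at $x=x_1(t)$.
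Cutoff functions and A0.2 give two periodic examples.
\begin{itemize}
\item The feedback $\nu_\delta$, for small $\delta>0$, blends $\nu_1$ into $\nu_0$ and equals $\nu_0$ where $\|x-x_1(t)\|\ge\delta$.
\item The feedback $\nu_{\rm loc}$ equals $(T_1,k_1)$ where $V(x,t,1)\le\rho/2$, and equals $\nu_0$ where $V(x,t,1)\ge\rho$.
\end{itemize}

\subsection{Compact sets contract toward a curve}
\label{app:curve}

Define
\begin{equation}
\gamma(s)=\Psi_{0,s}(x_1(s)),\qquad \Gamma=\gamma((-\infty,0])\cup\{x_0(0)\}.
\end{equation}
The curve $\gamma$ is smooth, but it may have cusps and self-intersections.
Uniform attraction gives $\gamma(s)\to x_0(0)$ as $s\to-\infty$.
Hence $\Gamma$ is compact, and it contains $p=\gamma(0)$.

Let $K\subset X$ be compact and let $U$ be an open neighborhood of $\Gamma$.
We claim that, for some integer $n_1$ and all small $\delta$, the feedback $\nu_\delta$ on $[-n_1,0]$ maps $K$ into $U$.
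Choose $n_1$ with $\Psi_{0,-n_1}(K)\subset U$.
A solution that never comes within $\delta$ of $x_1(t)$ ends in this set.
Any other solution has a last time $s$ at which it is within $\delta$ of $x_1(s)$.
It then ends at $\Psi_{0,s}(y)$ with $\|y-x_1(s)\|\le\delta$.
For small $\delta$, this point lies in $U$ for all $s\in[-n_1,0]$.

\subsection{The curve is steered to the gait in open loop}

We first construct an $L^1$-continuous family of inputs $\nu^*(a,\cdot)$, $a\in\Gamma$, on an interval $[0,2n]$.
They will steer $a$ into $E$, with $\nu^*(p,\cdot)=\nu_1$.

Let $(\mu,s)$ run along the broken line from $(1,n)$ to $(0,n)$ to $(0,0)$.
For each such pair, start at $p$ and apply in turn
\begin{itemize}
\item on $[0,s]$, the governor with target $\mu$ and $\lambda(0)=1$;
\item on $[s,n]$, the feedback $\nu_0$;
\item on $[n,2n]$, the governor with target $1$ and $\lambda(n)=\mu$.
\end{itemize}
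The third stage is available if $V(x(n),n,\mu)<\rho$.
This holds for all pairs when the integer $n$ is large.
For $s=n$, it follows from the uniform convergence of the governor.
For $\mu=0$, the first stage stays in a compact set and converges to $x_0$.
If $s$ is large, the stability of $x_0$ under $\nu_0$ gives the inequality.
Otherwise $n-s$ is large, and uniform attraction gives it.
For large $n$, the third stage ends in $E$.

The pair $(1,n)$ gives the input $\nu_1$.
The rule for the pair $(0,0)$ also works from every initial state in a fixed compact neighborhood of $\Gamma$, once $n$ is large.
Take a small $\eta_0>0$ and define $\nu^*(a,\cdot)$ as follows.
As $\|a-p\|$ grows from $0$ to $\eta_0$, run through the inputs computed from $p$ along the broken line.
For $\|a-p\|\ge\eta_0$, use the input that the last rule produces from the initial state
\begin{equation}
p+\min\{1,\|a-p\|/\eta_0-1\}\,(a-p).
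\end{equation}
Each input is applied at a point within $2\eta_0$ of the point for which it was computed.
By compactness, for small $\eta_0$ all these motions are admissible with a uniform margin and end in $E$.

\subsection{The inputs are made constant near the singular points}

Call an open interval $J$ a \emph{cut} for the $j$th coordinate if two conditions hold.
Its closure avoids the $j$th coordinates of $p$ and $x_0(0)$.
Moreover, the part of $\Gamma$ in the slab where the $j$th coordinate lies in $J$ is a finite, possibly empty, disjoint union of smooth graphs over $J$.

Every open interval contains a cut.
By Sard's theorem, it contains a regular value of the $j$th component of $\gamma$ that differs from the two excluded numbers.
Since $\gamma(s)$ converges as $s\to-\infty$, the part of $\Gamma$ over a small interval around this value is a finite union of smooth graphs.
If two of these graphs differ somewhere, pass to a subinterval on which they are disjoint.
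After finitely many steps, any two are equal or disjoint.

On each axis, choose finitely many short, disjoint and closely spaced cuts across the range of $\Gamma$.
Choose a smooth partition of unity on that axis with one member for each gap between cuts, changing between $0$ and $1$ only in compact subintervals of the cuts.
The products of these functions form a partition of unity $\{\chi_k\}$ near $\Gamma$ with small supports.
We keep the members whose supports meet $\Gamma$.

Pick $a_k\in\Gamma\cap\operatorname{supp}\chi_k$, and let $\nu^k$ be a mollification of $\nu^*(a_k,\cdot)$.
For the member that equals one near $p$, take $a_k=p$ and $\nu^k=\nu_1$.
By F1, the smooth inputs
\begin{equation}
\label{eq:openloop}
\nu(a,t)=\sum_k\chi_k(a)\,\nu^k(t)
\end{equation}
admissibly steer every $a$ near $\Gamma$ into $E$.

Let $\Gamma_1$ be the part of $\Gamma$ in the open slabs, and let $\Gamma_0=\Gamma\setminus\Gamma_1$.
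Near each point of $\Gamma_1$, the set $\Gamma$ is a smooth embedded curve.
Near each point of the compact set $\Gamma_0$, the input \eqref{eq:openloop} does not depend on $a$.
Fix $\eta>0$ such that $\mathcal{B}(p,2\eta)$ avoids the slabs and $\nu(a,\cdot)=\nu_1$ on this ball.

\subsection{Collisions are removed}

We need controllability on a short initial interval.
This is the only use of A3.2.
For large $n_0$, the solution under $\nu_0$ from every $a\in\Gamma$ spends its last $d$ periods in $[0,n_0]$ close to the regular cycle $x_0$.
Its linearization is therefore controllable on $[0,n_0]$.
This remains true when $\nu_0$ is replaced by a polynomial $\tilde\nu(x,t)$ that approximates it closely on a compact neighborhood of these solutions.
The linearizations along the new solutions are analytic in $t$.
A function $\zeta^\top\Phi(0,t)B(t)$ that vanishes on a subinterval then vanishes on $[0,n_0]$.
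So these linearizations are controllable on every subinterval.

Using cutoffs, choose a compatible feedback $\hat\nu$, for $t$ near $0$, that equals $\tilde\nu$ near $\Gamma\setminus\mathcal{B}(p,\eta)$.
For a small $t_1>0$, let $H(a,\xi,t)$ be the solution from $a$ with input
\begin{equation}
\begin{cases}
\hat\nu(x,t)+\sum_j\xi_jb_j(t), & 0\le t\le t_1,\\
\nu(a,t), & t_1<t\le2n.
\end{cases}
\end{equation}
We first take $t_1$ so small that, for $\xi=0$, these motions are admissible and end in $E$.
We also require that those from $\Gamma\setminus\mathcal{B}(p,\eta)$ stay in the interior of $\{\hat\nu=\tilde\nu\}$ until $t_1$.
By compactness, we can then choose finitely many smooth $b_j$ such that $\partial_\xi H(a,\xi,t_1)$ is onto for $a\in\Gamma\setminus\mathcal{B}(p,\eta)$ and small $\xi$.
The later input does not depend on $\xi$, so $\partial_\xi H$ stays onto for $t\ge t_1$.

Let $\beta\ge0$ be smooth and vanish exactly on the closure of $\mathcal{B}(p,\eta)$.
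For a small parameter $P=(\xi^0,\Xi)$, put
\begin{equation}
h(a,t)=H(a,\xi(a),t),\qquad \xi(a)=\beta(a)(\xi^0+\Xi a).
\end{equation}
For all small $P$, these motions are admissible and end in $E$.
The motion from $p$ is $x_1$, with input $\nu_1$.
The following properties also hold, because at $P=0$ each of the maps concerned is the restriction of a flow map.
\begin{itemize}
\item For $t\le t_1$, $h(\cdot,t)$ embeds a neighborhood of $\Gamma$.
\item For all $t$, $\partial_ah(a,t)$ is invertible on the compact set $\Gamma_0$.
\item For all $t$, $h(\cdot,t)$ is injective on $\Gamma\cap\{\beta=0\}$, where it does not depend on $P$.
\end{itemize}

Now let $t\ge t_1$.
If $a\ne\tilde a$ and $\beta(a)\ne0$, a variation of $P$ can change $\xi(a)$ arbitrarily while fixing $\xi(\tilde a)$.
Hence the derivative of $h(a,t)-h(\tilde a,t)$ in $P$ is onto.
Each of $a,\tilde a\in\Gamma$ is either $x_0(0)$ or of the form $\gamma(s)$, so these triples $(a,\tilde a,t)$ have at most three parameters.
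By F2 and A3.1, the difference never vanishes for almost every $P$.

At $a\in\Gamma_1$, a variation of $P$ can change the derivative of $\xi$ along $\Gamma_1$ arbitrarily while fixing $\xi(a)$.
By F2, for almost every $P$ the derivative of $h(\cdot,t)$ along $\Gamma_1$ never vanishes.
We fix a small $P$ with both properties.

\subsection{The motions are produced by a feedback}

The map $(a,t)\mapsto(h(a,t),t)$ is now injective on $\Gamma\times[0,2n]$.
It is thus a homeomorphism onto a compact set $\mathcal{S}$.
We treat the intervals $[0,t_1]$ and $[t_1,2n]$ separately.

Near each $a\in\Gamma$, the set $\Gamma$ lies in a submanifold on which every $h(\cdot,t)$ is an immersion.
This submanifold is a curve if $a\in\Gamma_1$ and an open set if $a\in\Gamma_0$.
Therefore the input used along $h$ extends, near each point of $\mathcal{S}$, to a smooth admissible function of $(x,t)$.
By the homeomorphism property, it agrees with the given inputs at all nearby points of $\mathcal{S}$.

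Combine these extensions, and $\nu_0$ away from $\mathcal{S}$, by a partition of unity.
By A0.2 this gives a compatible feedback on each of the two intervals.
By uniqueness of solutions, these feedbacks move $a\in\Gamma$ along $h(a,t)$.
Hence they map an open neighborhood $U$ of $\Gamma$ into $E$.

\subsection{The periodic feedback is globally convergent}

Let $K_0\subset X$ be a compact set containing $E$, outside which these two feedbacks, $\nu_{\rm loc}$ and all $\nu_\delta$ with small $\delta$ equal $\nu_0$.
Let $V_0$ be a Lyapunov function for $\nu_0$ on $X\times\Sone$, given by F3.
Choose a compact sublevel set of $V_0$ that contains $K_0\times\Sone$ in its interior.
Under any smooth feedback that equals $\nu_0$ outside $K_0$, every solution enters this sublevel set and stays there.
Let $K$ be its slice at phase $0$.

Apply Appendix \ref{app:curve} to $K$ and $U$.
We now have compatible feedbacks on $[-n_1,0]$, $[0,t_1]$ and $[t_1,2n]$ that together map $K$ into $E$.
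Blend each of them into $\nu_{\rm loc}$ near both ends of its interval.
They remain compatible and now join smoothly.
If the blends are short, the resulting flow map $\Pi$ still sends $K$ into $E$.
It is smooth and fixes $p$, so $\|\Pi(x)-p\|\le C\|x-p\|$ on $K$ for a constant $C$.

Append $n_2$ periods of $\nu_{\rm loc}$.
For large $n_2$, \eqref{eq:decay} shows that the total flow map sends $K$ into $E\subset K$ and at least halves the distance to $p$.
Extend the feedback periodically, with period $N=n_1+2n+n_2$.
It is smooth and admissible on all of $X$, and it has $x_1$ as a solution with input $\nu_1$.
This solution is locally exponentially stable and attracts every solution.
The change of variables $\varphi=t/N$, with $w$ replaced by $Nw$, gives a global integrated CPG for $c$.

\section{Proof of Theorem \ref{thm:arm}}
\label{app:arm}

The quantities in A4.2 are affine in $u$ at a fixed state, so A0.1 and A0.2 hold.
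Since $M$ is invertible, the input of the linearization can produce any acceleration.
Hence every cycle is regular.
A deformation gives a free homotopy of the loops $q(\cdot)$, which proves the necessity.

For the converse, we use dynamic scaling \cite{hollerbach}.
Slow a gait down by a factor $r\in(0,1]$.
Then $\dot q$ becomes $r\dot q$, $\ddot q$ becomes $r^2\ddot q$, and $u$ becomes $r^2u+(1-r^2)g(q)$.
The last vector in A4.2 changes in the same way as $u$, with $g_c$ in place of $g$.
Each new value is a convex combination of the old value and the value at rest.
By A4.2 and A4.3, slowing down is a deformation.

Now take a smooth free homotopy in $\Omega$ between repetitions of the two loops, and traverse all its loops with one long period.
These motions are uniformly close to rest on a compact subset of $\Omega$, so they are admissible.
They form a deformation between slowed versions of the two repetitions.
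Hence the gaits are connected.

\end{document}
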